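\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\So}{\Sigma_o}
\newcommand{\Sc}{\Sigma_c}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ev}[1]{\mathsf{#1}}
\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sup}{Sup}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Know}{Know}
\DeclareMathOperator{\cl}{cl}
\newcommand{\PSPACE}{\textsc{PSpace}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\EEXP}{\textsc{2ExpTime}}

\title{Complexity of Lossless Abstraction in Every Environment\\ for Partially Observed Discrete-Event Systems}
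\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical supervisory control replaces a plant by an abstraction. Under partial observation, the known conditions guaranteeing that nothing is lost are only sufficient, and some of them are undecidable. We require that nothing be lost in any finite-state environment, and we characterize this requirement exactly for nonblocking finite plants and for masks, which erase or rename events and preserve the status of the events they keep. Supervisors need not be normal, but they have a timer, which has no effect if all controllable events are observable. We show that completeness (the abstraction has a nonblocking supervisor whenever the plant has one) and maximal permissiveness are both decidable and \EEXP-complete, already for deterministic plants and projections. If all controllable events of the plant are observable, completeness remains \EEXP-complete, whereas maximal permissiveness is equivalent to two local conditions and is \PSPACE-complete.
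\end{abstract}

\section{Introduction}\label{sec:intro}
In hierarchical control of discrete-event systems, a supervisor is synthesized for an abstraction and then applied to the plant. The method should be \emph{correct}: the supervisor works on the plant. It should be \emph{complete}: it finds a supervisor whenever the plant has one. Ideally, it should also be \emph{maximally permissive}. Under complete observation, the observer property and local control consistency give all three~\cite{ZW90,WW96,SB11}.

Under partial observation, an erased or renamed observable event may carry information about the unobservable events that the abstraction keeps. Observation consistency (OC) and local observation consistency (LOC)~\cite{BKMSS11}, modified observation consistency (MOC)~\cite{KM20,KM23}, and relabeling observation consistency (ROC)~\cite{LKL} all limit this information. Their complexity was settled recently. OC and MOC are undecidable~\cite{MKMJ}, ROC is \PSPACE-complete~\cite{ROC}, and LOC, which Masopust~\cite{LOC} extended to \emph{masks} that both erase and rename, is \PSPACE-complete in general and polynomial for deterministic plants. These conditions are only sufficient. They also concern particular kinds of solutions, namely exactly achievable specifications and supremal normal or relatively observable sublanguages. For the existence of an arbitrary nonblocking supervisor, Su \emph{et al.}~\cite{SSR10} give a sufficient condition that keeps every observable event. The question with which~\cite{LOC} opens thus remains: which abstractions lose nothing, and can local conditions tell?

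We answer this question for an abstraction that is to be used in every \emph{environment}, that is, together with arbitrary other components and specifications. This is how abstractions are used in modular synthesis, and it is the viewpoint of conflict equivalence and synthesis equivalence~\cite{MFP07,MF08}. In this setting, correctness is the observer property, as Malik \emph{et al.}~\cite{MFP07} essentially showed for projections; see Moor~\cite{Moor14} for correctness without other components. Our subject is the other two properties.

We consider nonblocking finite plants and masks that preserve the observability and controllability status of the events they keep. The events shared with the environment may be unobservable. Controllable events may be unobservable as well, and supervisors may revise their decisions at the ticks of a timer. We characterize completeness and maximal permissiveness by one finite fixed point, and we construct a single environment that detects every failure (Theorem~\ref{thm:char}). Both properties are \EEXP-complete, even for deterministic plants and projections satisfying the observer property and LOC (Theorem~\ref{thm:complete}). Hence no condition verifiable in polynomial space, such as LOC, characterizes either of them. If all controllable events are observable, the timer plays no role and we are in the classical setting of normal supervisors. There, completeness is still \EEXP-complete, but maximal permissiveness is equivalent to two local conditions and is \PSPACE-complete (Theorems~\ref{thm:local} and~\ref{thm:pspace}).

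The proofs use three earlier ideas. Comparing observations by letting the poorer one imitate the richer one goes back to Blackwell~\cite{Blackwell53}. Exposing a failure by a test that can no longer succeed is the method of fair testing~\cite{RV07}. Our forcing sets are modeled on almost-sure reachability under imperfect information~\cite{CDHR07}.

\section{Preliminaries}\label{sec:prelim}
For background on supervisory control, see~\cite{CL08}. The classes \PSPACE, \EXP, and \EEXP{} consist of the problems decidable in polynomial space, exponential time, and doubly exponential time. The empty string is $\eps$, and $\overline L$ is the prefix closure of $L$.

A \emph{system} is a nondeterministic finite automaton (NFA) $K=(S,\Sigma,\delta,I,F)$ with $I\ne\emptyset$, observable events $\So\subseteq\Sigma$, and controllable events $\Sc\subseteq\Sigma$. A deterministic one is a DFA. Its generated and marked languages are $L(K)$ and $L_m(K)$, and the \emph{observation} $P$ erases the unobservable events. An event is \emph{silent} if it is unobservable and uncontrollable. A \emph{plant} is a system that is nonblocking, that is, a marked state can be reached from every reachable state.

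To model the timer, we add to every state a self-loop under a fresh observable and uncontrollable event $\ev{tick}$. A \emph{supervisor} $f$ assigns to every string over $\So\cup\{\ev{tick}\}$ a set of enabled events, which includes all uncontrollable events. A \emph{closed-loop run} starts in $I$, and each of its events is enabled by $f$ at the observation of the preceding string. The supervisor is a \emph{solution} if every closed-loop run extends to one that ends in $F$. We write $\Sup(K)$ for the set of strings of the closed-loop runs of all solutions, with the ticks deleted. Thus $K$ is \emph{solvable} if and only if $\Sup(K)\neq\emptyset$.

A \emph{mask}~\cite{LOC} is a morphism $M\colon\Sigma^*\to T^*$ that maps every event to an event or to $\eps$, such that every event of $T$ has a preimage. An event $e$ is \emph{erased} if $M(e)=\eps$, and \emph{kept} otherwise. We require that a kept event and its image have the same observability and controllability status. A \emph{projection} is a mask that renames nothing. The \emph{abstraction} of a plant $G$ is the subset automaton $\hat G$ over $T$. Its state after $t\in M(L(G))$ is $\delta(I,M^{-1}(t))$, and this state is marked if it meets $F$. It generates $M(L(G))$ and marks $M(L_m(G))$. We write $p\cdot v$ for the state of $\hat G$ reached from $p$ by $v$, if there is one.

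An \emph{environment} is a system $H$ whose alphabet consists of $T$ and of fresh \emph{private} events of any status. In the composition $G\parallel H$, an erased event moves only $G$, a private event moves only $H$, and a kept event $e$ moves $G$ by $e$ and $H$ by $M(e)$. A state is marked if both components are. The composition $\hat G\parallel H$ is the usual one. We extend $M$ by the identity to private events and ticks. A specification is a special environment, which blocks once the specification is violated.

\begin{definition}\label{def:main}
Let $G$ be a plant. A mask $M$ is
\begin{enumerate}
\item \emph{correct} if, for every environment $H$ and every solution $f$ of $\hat G\parallel H$, the supervisor that enables, after observing $x$, all events $e$ with $M(e)\in f(M(x))\cup\{\eps\}$ is a solution of $G\parallel H$;
\item \emph{complete} if, for every environment $H$ such that $G\parallel H$ is solvable, $\hat G\parallel H$ is solvable;
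\item \emph{maximally permissive} if $M(\Sup(G\parallel H))\subseteq\Sup(\hat G\parallel H)$ for every environment $H$.
\end{enumerate}
\end{definition}

Maximal permissiveness implies completeness. For a correct mask, it is the familiar equality $\Sup(G\parallel H)=M^{-1}(\Sup(\hat G\parallel H))\cap L(G\parallel H)$. For projections that keep all shared events, the three properties allow the components of a modular system to be abstracted one at a time, since the remaining components form an environment.

The timer excludes a loss that has nothing to do with information about the plant. Let an erased observable event $c$ occur in $G$, and let $H$ have two unobservable controllable private events $\eta_1,\eta_2$ and block exactly when $\eta_1$ follows $\eta_2$. A supervisor of the plant can switch from $\eta_1$ to $\eta_2$ at the first $c$, and so permit $\eta_1c\,\eta_2$. An abstract supervisor without a timer that permits $\eta_1\eta_2$ also permits $\eta_1\eta_2\eta_1$. Without the timer, no such mask would be maximally permissive.

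\begin{example}\label{ex}
Let all events be uncontrollable and all states marked. The projection keeps the unobservable events $b_0,b_1$ and the observable event $a$, and erases the observable events $c,c_0,c_1$. Let $B=b_0a(c+c_0)+b_1a(c+c_1)$, so that $c_i$ reveals $b_i$ and $c$ reveals nothing. Consider the environment that asks the supervisor to name, once and at a time of its choice, the event $b_i$ preceding the last $a$. The abstraction cannot do so. The plant $\overline{B^*}$ can, by waiting for $c_0$ or $c_1$, and hence the projection is not complete for it. The plant $\overline B$ cannot rely on waiting, and we will see that for it the projection is complete but not maximally permissive.
\end{example}

For the record, we extend the characterization of correctness from~\cite{MFP07} to masks.

\begin{proposition}\label{prop:correct}
A mask is correct if and only if it has the \emph{observer property}: whenever $q\in\delta(I,s)$ and $M(s)t\in M(L_m(G))$, some string $u$ with $M(u)=t$ leads from $q$ to $F$.
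\end{proposition}
\begin{proof}
Assume the observer property. The image of a closed-loop run of $G\parallel H$ is a closed-loop run of $f$, and it extends to a marked state. The observer property lifts this extension to $G$, and all events of the lift are enabled. Conversely, let $H$ be a single path that marks only $M(s)t$. Enabling everything is a solution of $\hat G\parallel H$, and hence of $G\parallel H$, which gives $u$.
\end{proof}

We next describe $\Sup(K)$ by sets of states, in the spirit of Inan~\cite{Inan94} and of Yoo and Lafortune~\cite{YL06}. The \emph{closure} $\cl Z$ is the set of states reachable from $Z$ by silent events, and $Z$ is \emph{closed} if $Z=\cl Z$. Let $Z_0=\cl I$. For a closed set $Z$ and an observable event $e$, let $Z\cdot e=\cl\delta(Z,e)$. For an unobservable event $e$, let $Z\cdot e$ be the set of states reachable from $Z$ by strings of silent events and $e$. The operation extends to strings, with $Z\cdot\eps=Z$, and it is monotone in $Z$. A family $\mathcal W$ of closed sets is \emph{winning} if every $Z\in\mathcal W$ satisfies the following:
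\begin{description}
\item[(W1)] $Z\cdot e\in\mathcal W$ for every uncontrollable event $e$;
\item[(W2)] for every $z\in Z$, some string $s$ leads from $z$ to a marked state and has $Z\cdot s'\in\mathcal W$ for all its prefixes $s'$.
\end{description}
The union $\Win(K)$ of all winning families is winning. It contains $\emptyset$ and all closed subsets of its members.

\begin{lemma}\label{lem:win}
A string $s\in L(K)$ belongs to $\Sup(K)$ if and only if $Z_0\cdot s'\in\Win(K)$ for all its prefixes $s'$.
\end{lemma}
\begin{proof}
For a solution $f$, let $\Know_f(x)$ be the set of end states of the closed-loop runs with observation $x$. It is closed and contained in $\Know_f(x\,\ev{tick})$. If $e\in f(x)$, then $\Know_f(x)\cdot e\subseteq\Know_f(xP(e))$. Hence the closed subsets of the sets $\Know_f(x)$ form a winning family, which contains $Z_0\cdot s'$ for every string $s'$ permitted by $f$.

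For the converse, we construct a supervisor that stores a set $Z\in\Win(K)$ and a \emph{plan}, a string whose prefixes keep $Z$ in $\Win(K)$. Initially, these are $Z_0$ and $s$. The supervisor enables the uncontrollable events and the first event $e$ of the plan, if there is one. When it observes $o$, it first replaces $Z$ by $Z\cdot e$ if $e$ is unobservable, and then replaces $Z$ by $Z\cdot o$ unless $o$ is a tick. The new set is in $\Win(K)$ and contains the current state. The \emph{expected} observation is $e$ if $e$ is observable, and a tick otherwise. If $o$ is expected, $e$ is deleted from the plan. If not, or if the plan was empty, the supervisor advances to the next state of $Z$ in a fixed cyclic order of all states, and takes its string from (W2) as the new plan.

This supervisor permits $s$, with a tick after each unobservable event. Let a closed-loop run end in $z$, and extend it by ticks only. Then $z$ stays in $Z$, and every plan ends after finitely many ticks. Eventually the plan for $z$ is chosen, and executing it leads to a marked state.
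\end{proof}

If all controllable events of $K$ are observable, then $Z_0\cdot s$ depends only on $P(s)$. In this case, a nonempty $\Sup(K)$ is generated by one solution that ignores the ticks: it enables a controllable $e$ after $x$ if $Z_0\cdot xe\in\Win(K)$. This is the supremal nonblocking controllable and normal supervisor.

\section{Upper Bounds}\label{sec:upper}
Fix a plant $G=(S,\Sigma,\delta,I,F)$ with $n$ states and a mask $M$. An abstract supervisor can imitate a supervisor of $G$ by inventing the observations that the mask hides. The invented observations must be consistent with every abstract string that may have occurred. We first describe when this imitation fails.

A \emph{command} is an element $\sigma\in\Sc\cup\{\eps\}$, and it means that $\sigma$ is enabled until the next observation. Accordingly, let $R_\sigma$ be the set of strings over $\Sigma$ in which every controllable event equals $\sigma$ and is preceded by no observable event. For $X\subseteq S$, $v\in T^*$, and $w\in\So^*$, let
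\[
 X[\sigma,v,w]=\delta\bigl(X,\{u\in R_\sigma : M(u)=v,\ P(u)=w\}\bigr).
\]
A \emph{round} is a triple $(\sigma,\beta,w)$ with $\beta\in T\cup\{\eps\}$. Let $T_s$ be the set of silent events of $T$. The \emph{alternatives} to $\beta$, which an abstract supervisor cannot exclude, are
\[
 A(\beta)=\begin{cases}
 \{\beta\} & \text{if $\beta$ is an observable event},\\
 T_s\cup\{\eps\} & \text{if } \beta\in T_s\cup\{\eps\},\\
 (T_s\cup\{\beta\})^*\beta\cup\{\eps\} & \text{if $\beta$ is an unobservable controllable event}.
 \end{cases}
\]
An \emph{estimate} is a set $E$ of pairs $(p,X)$, where $p$ is a state of $\hat G$ and $X\subseteq p$ is closed under erased silent events. The initial estimate is $E_0=\{(p_0,X_0)\}$, where $p_0$ is the initial state of $\hat G$ and $X_0$ is the closure of $I$ under erased silent events. A round acts on estimates by
\begin{equation}\label{eq:update}
 E\cdot(\sigma,\beta,w)=\bigl\{(p\cdot v,\,X[\sigma,v,w]) : (p,X)\in E,\ v\in A(\beta),\ p\cdot v\text{ is defined}\bigr\}.
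\end{equation}
After $k$ rounds from $E_0$, every pair arises from a sequence of alternatives $v_1,\dots,v_k$, called a \emph{history}. An estimate \emph{leaks} if it contains a pair $(p,\emptyset)$, that is, if the observations have refuted a history. The \emph{idle} round $(\eps,\eps,\eps)$ can only enlarge an estimate, and an estimate is \emph{stable} if the idle round does not change it.

\begin{lemma}\label{lem:finite}
The set~\eqref{eq:update} does not change if only strings $v$ of length at most $4^n$ are used. Moreover, there is a DFA over $\So$ of exponential size, computable in exponential time, whose state after $w$ determines $X[\sigma,v,w]$ for all $X$, $\sigma$, $\beta$, and $v\in A(\beta)$.
\end{lemma}
\begin{proof}
Let $v$ be an alternative that ends with an unobservable controllable event. If $u\in R_\sigma$ and $M(u)=v$, then $u$ is unobservable up to its last kept event, which is $\sigma$, and the rest of $u$ is erased and uncontrollable. Therefore
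\begin{equation}\label{eq:factor}
 X[\sigma,v,w]=X[\sigma,v,\eps][\eps,\eps,w].
\end{equation}
The pair $(p\cdot v,X[\sigma,v,\eps])$ is computed from $v$ letter by letter and takes at most $4^n$ values. Removing repetitions before the last letter of $v$ gives the first claim.

For $q\in S$, a command $\sigma$, and $|v|\le1$, the set $\{q\}[\sigma,v,w]$ is determined by the states reached on $w$ in an NFA with $\eps$-transitions and $4n$ states. This NFA stores a state of $G$, whether $v$ has occurred, and whether an observable event has occurred. Take the product of the subset automata of these polynomially many NFAs. By~\eqref{eq:factor}, it covers the longer alternatives as well.
\end{proof}

A \emph{position} is a pair $(E,X)$ such that $X\ne\emptyset$ and $(p,X)\in E$ for some $p$. If $X[\sigma,\beta,w]\neq\emptyset$, the round $(\sigma,\beta,w)$ \emph{leads} from $(E,X)$ to $(E',X')=(E\cdot(\sigma,\beta,w),X[\sigma,\beta,w])$, which is a position because $\beta\in A(\beta)$. If, moreover, $q\in X$ and $q'\in\{q\}[\sigma,\beta,w]$, we speak of a \emph{step} from $(E,X,q)$ to $(E',X',q')$. A position is \emph{reachable} if a sequence of rounds leads to it from $(E_0,X_0)$.

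A \emph{move} is a pair $(\sigma,\beta)$. It stands for issuing $\sigma$ and offering $\beta$ to the plant, which need not execute it. The \emph{outcomes} of the move at a position are therefore the positions to which the rounds $(\sigma,\beta,w)$ and $(\sigma,\eps,w)$ lead, for all $w$.

\begin{definition}\label{def:lost}
Let $\mathcal B$ be a set of estimates, and let $\Pi$ be a set of positions with estimates outside $\mathcal B$. A move is \emph{safe} at a position if each of its outcomes is in $\Pi$ or has its estimate in $\mathcal B$. The set $\Pi$ \emph{forces} $\mathcal B$ if, for all $(E,X)\in\Pi$ and $q\in X$, some sequence of steps goes from $(E,X,q)$ through positions of $\Pi$ to an estimate in $\mathcal B$, and the move $(\sigma,\beta)$ of each of its rounds $(\sigma,\beta,w)$ is safe where it is used.

Let $\U_0$ be the set of leaking estimates. Given $\U_j$, let $\Pi_j$ be the union of all sets that force $\U_j$, which again forces $\U_j$. The set $\U_{j+1}$ consists of $\U_j$ and of all estimates $E$ such that
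\begin{description}
\item[(U1)] for some observable uncontrollable $\tau\in T$, we have $E\cdot(\eps,\tau,w)\in\U_j$ for all $w$; or
\item[(U2)] $(E,X)\in\Pi_j$ for some $X$.
\end{description}
The sequence becomes constant at a set $\U$, whose members are the \emph{lost} estimates.
\end{definition}

The empty estimate is never lost. We first show that an abstract supervisor cannot afford a lost estimate. To this end, we construct an environment $H_G$ that requires the supervisor to report the observations of the plant, and that may secretly insist on a forcing strategy.

The private events of $H_G$ are the observable uncontrollable events $\ev{cmd}_\sigma$ and $\ev{release}$, the observable controllable events $\ev{end}$ and $\ev{rep}(e)$ for $e\in\So$, and the silent events $\ev{try}_{j,E}$. A \emph{block} is a string
\[
 \ev{cmd}_\sigma\; v\;\ev{rep}(w)\;\ev{end},
\]
where $v$ is an observable event of $T$ or an unobservable string over $T$ of length at most $4^n$, and $\ev{rep}(w)$ spells $w\in\So^*$. Between blocks, $H_G$ is in a \emph{free} state $X\subseteq S$ or in a \emph{trial} state $(j,E,X)$ with $(E,X)\in\Pi_j$, where $j$ ranges up to the first index with $\U_j=\U$. It starts in the free state $X_0$ and moves as follows.
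\begin{itemize}
\item The free state $\emptyset$ has no transitions.
\item From a free state $X\neq\emptyset$, every block can be read, and it leads to the free state $X[\sigma,v,w]$. The event $\ev{try}_{j,E}$ leads to $(j,E,X)$ if this is a trial state. The event $\ev{release}$ leads to the only marked state, which has a self-loop under every event of $T$.
\item From $(j,E,X)$, exactly those blocks can be read in which $(\sigma,v)$ is a move that is safe at $(E,X)$ for $\Pi_j$ and $\U_j$. Let $X'=X[\sigma,v,w]$ and $E'=E\cdot(\sigma,v,w)$. The block leads to the free state $X'$ if $X'=\emptyset$ or $E'\in\U_j$, and to $(j,E',X')$ otherwise.
\end{itemize}
There are finitely many choices of $v$, and for each of them a finite automaton computes $X[\sigma,v,w]$ from $w$. Together with Lemma~\ref{lem:finite}, this shows that $H_G$ is a DFA. Since $(\sigma,\eps)$ is safe whenever $(\sigma,\beta)$ is, a block that has been started can always be finished by arbitrary reports and $\ev{end}$.

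\begin{lemma}\label{lem:honest}
The system $G\parallel H_G$ is solvable. If a sequence of rounds leads from $(E_0,X_0)$ to a position, then the concatenation of the corresponding blocks is in $M(\Sup(G\parallel H_G))$.
\end{lemma}
\begin{proof}
Consider the supervisor that ignores ticks and keeps a queue of the observed plant events it has not yet reported. It enables the report of the first queued event, or $\ev{end}$ if the queue is empty. It enables $\sigma\in\Sc$ exactly when the queue is empty and the last observed event is $\ev{cmd}_\sigma$. After $\ev{release}$, it enables everything.

Suppose that a block with data $\sigma,v,w$ has just ended, and let $u$ be the plant string executed since the previous $\ev{end}$, or since the start. Then $u\in R_\sigma$, $M(u)=v$, and $P(u)=w$. By induction, immediately after each $\ev{end}$, the queue is empty and the state of $G$ lies in the set $X$ stored by $H_G$. In particular, the free state $\emptyset$ is never entered. Conversely, at such a moment, every step whose block $H_G$ can read is realized in the closed loop: $\ev{cmd}_\sigma$ occurs, the plant executes a string of $R_\sigma$ that witnesses the step, and the reports and $\ev{end}$ follow. The same holds initially, from every state of $X_0$.

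Every closed-loop run without $\ev{release}$ extends to an $\ev{end}$. If $H_G$ is then in a trial state, the steps provided by Definition~\ref{def:lost} bring it to a free state. There $\ev{release}$ can occur, after which $G$, being nonblocking, can reach a marked state. Thus the supervisor is a solution. The second claim follows because rounds that lead to a nonempty set $X$ are the rounds of a sequence of steps.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let a sequence of rounds take $E_0$ to $E$. If the concatenation of the corresponding blocks is in $\Sup(\hat G\parallel H_G)$, then $E$ is not lost.
\end{lemma}
\begin{proof}
Let $f$ be a solution of $\hat G\parallel H_G$, and let $\Know_f$ be as in the proof of Lemma~\ref{lem:win}. We regard a pair $(p,X)$ as a state of $\hat G\parallel H_G$ with $X$ free. No set $\Know_f(x)$ contains a pair $(p,\emptyset)$, because this state is blocking. We claim the following.
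\begin{quote}
$(*)$ Let $E\subseteq\Know_f(x)$. Suppose that a closed-loop run with observation $x$, ending in a free or trial state, continues with the block of a round $(\sigma,\beta,w)$, interleaved with ticks, and then has observation $x'$. Then $E\cdot(\sigma,\beta,w)\subseteq\Know_f(x')$.
\end{quote}
Let $(p,X)\in E$, and let $v\in A(\beta)$ with $p\cdot v$ defined and $|v|\le4^n$. Continue a run that ends in $(p,X)$ in the same way, but with $v$ in place of $\beta$. If $\beta=\eps$, insert $v$ right after the command. The observation is unchanged, and the events of $v$ are enabled, since each is silent or equal to $\beta$. This run ends in $(p\cdot v,X[\sigma,v,w])$, and $(*)$ follows by Lemma~\ref{lem:finite}.

We now show by induction on $j$ that no set $\Know_f(x)$ includes an estimate of $\U_j$. The case $j=0$ was noted above. Let $E\subseteq\Know_f(x)$.

Suppose that $E$ satisfies (U1) for $\tau$. Since the empty estimate is not lost, $p\cdot\tau$ is defined for some $(p,X)\in E$. The uncontrollable string $\ev{cmd}_\eps\,\tau$ can occur there. As $f$ is a solution, this block can be finished, say with the reports of $w$. By $(*)$, some $\Know_f(x')$ includes $E\cdot(\eps,\tau,w)\in\U_j$, a contradiction.

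Suppose that $(E,X)\in\Pi_j$ with $(p,X)\in E$. The silent event $\ev{try}_{j,E}$ can occur at $(p,X)$. A continuation to a marked state must return to a nonempty free state, and hence it reads blocks whose rounds take $E$ into $\U_j$. Applying $(*)$ to each of them gives a contradiction again.

Finally, $E_0\subseteq\Know_f(\eps)$. The lemma follows by applying $(*)$ to a solution that permits the given blocks.
\end{proof}

We turn to the converse. Fix an environment $H$, and let $K=G\parallel H$ and $\hat K=\hat G\parallel H$. For a closed set $Z$ of states of $K$, let $Z[\sigma,w]$ be the set of states reached from $Z$ by the strings of $R_\sigma$ with observation $w$, interleaved with silent private events. This set is closed. It is contained in $Z\cdot w$ if $\sigma$ is observable, and in $Z\cdot\sigma w$ otherwise. If it is nonempty, then $w$ is uncontrollable, except possibly for a first event $\sigma$. Hence (W1) gives
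\begin{equation}\label{eq:low}
 Z\in\Win(K)\ \text{ and }\ Z\cdot\sigma\in\Win(K)\quad\Longrightarrow\quad Z[\sigma,w]\in\Win(K).
\end{equation}
An estimate $E$ and a closed set $Z$ together represent the set
\[
 \pair{E,Z}=\bigl\{(p,h) : (p,X)\in E\text{ and }X\times\{h\}\subseteq Z\text{ for some }X\bigr\}
\]
of states of $\hat K$. We call $(E,Z)$ a \emph{node} if $E$ is not lost and $Z\in\Win(K)$.

\begin{lemma}\label{lem:nodes}
Let $E$ be an estimate, and let $Z$ be closed.
\begin{enumerate}
\item[(a)] If $E$ is stable, then $\pair{E,Z}$ is closed, and $\pair{E,Z}\cdot\eta\subseteq\pair{E,Z\cdot\eta}$ for every private event $\eta$.
\item[(b)] If $E$ is stable or $\beta$ is not an observable event, then $(\cl\pair{E,Z})\cdot\beta\subseteq\cl\pair{E\cdot(\sigma,\beta,w),Z[\sigma,w]}$.
\item[(c)] If $(E,Z)$ is a node, then $\cl\pair{E,Z}\subseteq\pair{E',Z'}$ for some node $(E',Z')$ with $E'$ stable.
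\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\times\{h\}\subseteq Z$, and let $H$ go from $h$ to $h'$ by $v\in T^*$, interleaved with silent private events. Composing this path with the paths of $G$ that define $X[\sigma,v,w]$ gives
\begin{equation}\label{eq:key}
 X[\sigma,v,w]\times\{h'\}\subseteq Z[\sigma,w].
\end{equation}
Thus every $v\in A(\beta)$, interleaved with silent private events, takes $\pair{E,Z}$ into $\pair{E\cdot(\sigma,\beta,w),Z[\sigma,w]}$.

(a) For the idle round, this says that $\pair{E,Z}$ is closed, because $Z[\eps,\eps]=Z$. For the same reason, $\pair{E,Z\cdot\eta}$ is closed. The latter set contains all $\eta$-successors of $\pair{E,Z}$. If $\eta$ is unobservable, it also contains $\pair{E,Z}$ and is closed under $\eta$.

(b) If $\beta$ is observable, use (a) and $v=\beta$. If $\beta\in T_s\cup\{\eps\}$, the left side is $\cl\pair{E,Z}$, and we use $v=\eps$. Otherwise, cut a string of silent events and $\beta$ after its last $\beta$, or at its beginning if it has none. The first part is an alternative to $\beta$ interleaved with silent private events, and the second part is silent.

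(c) Let $\mathcal A$ be the set of estimates that are not lost and are obtained from $E$ by sequences of rounds $(\eps,\eps,w)$. By (a), (b), and~\eqref{eq:low}, it suffices to find a stable member of $\mathcal A$. Suppose that there is none, and let $\Pi$ be the set of positions with estimates in $\mathcal A$. The move $(\eps,\eps)$ is safe throughout $\Pi$, for $\Pi$ and $\U$. Idle steps, which can keep the state $q$ fixed, strictly enlarge the estimate as long as it is in $\mathcal A$, and so they reach $\U$. Hence $\Pi$ forces $\U$. Since $E$ is not stable, it is nonempty, and since it does not leak, it occurs in $\Pi$. By (U2), $E$ is lost, a contradiction.
\end{proof}

Let $\V$ be the family of all closed subsets of the sets $\cl\pair{E,Z}$, where $(E,Z)$ is a node. The next lemma is the core of the argument. If the imitation blocks, then every path by which $K$ reaches a marked state passes through a lost estimate, and these paths form a forcing strategy.

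\begin{lemma}\label{lem:sufficient}
The family $\V$ is winning in $\hat K$. If no reachable position has a lost estimate and $s\in\Sup(K)$, then $\hat Z_0\cdot M(s)\in\V$, where $\hat Z_0$ is the closure of the set of initial states of $\hat K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nodes}(c), it suffices to check (W1) for the sets $\pair{E,Z}$ of nodes with $E$ stable. Silent events do not change such a set. For a private uncontrollable event, use Lemma~\ref{lem:nodes}(a) and (W1) in $K$. For an observable uncontrollable $\tau\in T$, the failure of (U1) gives $w$ such that $E\cdot(\eps,\tau,w)$ is not lost, and we use Lemma~\ref{lem:nodes}(b) and~\eqref{eq:low}.

To prove (W2), call $(E,Z,p,X,h)$ a \emph{configuration} if $(E,Z)$ is a node, $(p,X)\in E$, and $X\times\{h\}\subseteq Z$. A move $(\sigma,\beta)$ is \emph{available} in it if $Z\cdot\sigma\in\Win(K)$, $H$ can read $\beta$ from $h$, and $E$ is stable in case $\beta$ is an observable event. Then $(\sigma,\eps)$ is available as well. The \emph{successors} of the configuration are
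\begin{enumerate}
\item[(i)] $(E,Z\cdot\eta,p,X,h')$, where $E$ is stable, the private event $\eta$ takes $h$ to $h'$, and $Z\cdot\eta\in\Win(K)$;
\item[(ii)] $(E',Z[\sigma,w],p\cdot\beta,X',h')$, where $(\sigma,\beta)$ is available, $\beta$ takes $h$ to $h'$, the round $(\sigma,\beta,w)$ leads from $(E,X)$ to $(E',X')$, and $E'$ is not lost.
\end{enumerate}
They are configurations, in case (ii) by~\eqref{eq:low} and~\eqref{eq:key}.

Consider a path of $K$ from $(q,h)$, with $q\in X$, whose label $e_1\cdots e_k$ satisfies $Z\cdot e_1\cdots e_i\in\Win(K)$ for all $i$. We \emph{trace} it by successors as follows. Before each $e_i$, we perform idle rounds until the estimate is stable; they change only the estimate. If $e_i$ is private, we then use (i). Otherwise, we use (ii) with the round
\begin{equation}\label{eq:round}
 (\sigma,M(e_i),P(e_i)),\qquad\text{where $\sigma=e_i$ if $e_i\in\Sc$, and $\sigma=\eps$ otherwise}.
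\end{equation}
For this round, $Y[\sigma,P(e_i)]=Y\cdot e_i$ for every closed set $Y$. Hence, unless a lost estimate is met, the configuration after $e_i$ has the second component $Z\cdot e_1\cdots e_i$, and its set $X\times\{h\}$ contains the current state of the path. All moves used are available, and the rounds form a sequence of steps from $(E,X,q)$.

Call a configuration \emph{stuck} if (W2) fails in $\V$ for the set $\cl\pair{E,Z}$ and its state $(p,h)$. By monotonicity, it suffices to show that no configuration is stuck. Every successor of a stuck configuration is stuck. Indeed, if $s$ is a string as in (W2) for the successor, then $\eta s$, respectively $\beta s$, is one for the original configuration, by Lemma~\ref{lem:nodes}(a) and (b).

Let $\Pi$ be the set of positions $(E,X)$ of stuck configurations. We show that $\Pi$ forces $\U$. A move available in a stuck configuration is safe, since each of its outcomes has a lost estimate or is the position of a successor. Take a stuck configuration and $q\in X$, and trace the path that (W2) in $K$ provides for $Z$ and $(q,h)$. If no lost estimate were met, we would end in a stuck configuration in which $h$ is marked and $X$ contains a marked state. As $X\subseteq p$, the state $(p,h)$ would be marked, and the empty string would satisfy (W2). Hence the steps reach $\U$, and $\Pi$ forces $\U$. By (U2), all estimates occurring in $\Pi$ are lost. They belong to nodes, and therefore $\Pi=\emptyset$.

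For the second claim, $(E_0,Z_0)$ is a node by Lemma~\ref{lem:win}, and $\hat Z_0\subseteq\cl\pair{E_0,Z_0}$. Trace a path labeled by $s$ from an initial state of $K$, which Lemma~\ref{lem:win} allows. All positions met are reachable, and so no lost estimate is met. By Lemma~\ref{lem:nodes}(a) and (b), the last node $(E,Z)$ satisfies $\hat Z_0\cdot M(s)\subseteq\cl\pair{E,Z}$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $G$ be a nonblocking plant and $M$ a mask, and let supervisors have a timer.
\begin{enumerate}
\item The mask is complete if and only if $E_0$ is not lost.
\item The mask is maximally permissive if and only if no reachable position has a lost estimate.
\end{enumerate}
If either property fails, it fails in the environment $H_G$.
\end{theorem}
\begin{proof}
Suppose that $E_0$ is lost. Then $G\parallel H_G$ is solvable by Lemma~\ref{lem:honest}, and $\hat G\parallel H_G$ is not, by Lemma~\ref{lem:necessary} for the empty sequence. Suppose that a reachable position has a lost estimate. By the same two lemmas, the blocks leading to it form a string of $M(\Sup(G\parallel H_G))\setminus\Sup(\hat G\parallel H_G)$.

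Conversely, let $H$ be any environment. If $E_0$ is not lost and $K$ is solvable, then $(E_0,Z_0)$ is a node, and $\hat Z_0\in\V\subseteq\Win(\hat K)$ by Lemma~\ref{lem:sufficient}. Thus $\hat K$ is solvable by Lemma~\ref{lem:win}. If no reachable position has a lost estimate and $s\in\Sup(K)$, then Lemma~\ref{lem:sufficient} applies to all prefixes of $s$, and Lemma~\ref{lem:win} gives $M(s)\in\Sup(\hat K)$.
\end{proof}

All private controllable events of $H_G$ are observable. Hence, if $\Sc\subseteq\So$, the two properties do not change when they are defined for classical normal supervisors without a timer, and for environments whose controllable events are observable.

For the plant $\overline B$ of Example~\ref{ex}, a leak is reachable through $c_0$ or $c_1$. Every move with such an outcome also has an outcome with $c$, after which no leak is reachable. The leak therefore cannot be forced, and $E_0$ is not lost.

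\begin{theorem}\label{thm:upper}
For nonblocking NFA plants and masks, completeness and maximal permissiveness are in \EEXP.
\end{theorem}
\begin{proof}
There are at most $2^{4^n}$ estimates. By Lemma~\ref{lem:finite}, it suffices to consider one string $w$ for each state of a DFA of exponential size, and alternatives of length at most $4^n$. Hence all updates~\eqref{eq:update}, outcomes, and steps can be tabulated in doubly exponential time. To compute $\Pi_j$, start with all positions whose estimates are outside $\U_j$. Repeatedly delete a position that violates the forcing condition for the current set, which is a reachability test. No position of a set forcing $\U_j$ is ever deleted, and so the result is $\Pi_j$. Thus $\U$ and the reachable positions are computed in time polynomial in the size of the table, and Theorem~\ref{thm:char} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
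An invented observation must be consistent with \emph{all} abstract histories, each by \emph{some} run of the plant. This alternation is the source of the hardness, as it is for universal quantification in automatic structures~\cite{HP23}. Recall from~\cite{LOC} that a plant with language $L$ is LOC if, whenever $s,s'\in L$ have the same observation and $e$ is a kept controllable event with $M(se),M(s'e)\in M(L)$, there are erased strings $y,y'$ with the same observation such that $sye,s'y'e\in L$.

\begin{proposition}\label{prop:hard}
Completeness and maximal permissiveness are \EEXP-hard for DFAs with all states marked and projections satisfying the observer property and LOC. For completeness, this holds even if the plant has no controllable events.
\end{proposition}
\begin{proof}
Every problem in \EEXP{} is decided by an alternating Turing machine in exponential space~\cite{CKS81}. We may assume that all computations halt and that every nonhalting configuration has two successors. Fix an input, and write configurations as strings of length $2^d$ over an alphabet $\Delta$, where $d$ is polynomial in the length of the input. The first symbol of a noninitial configuration also records which of the two successors it is.

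\emph{The game.} In stage $i$, Adam chooses a bit $\alpha_i$, and then Eve chooses $c_i\in\Delta\cup\{\$_0\}$. A finite play is \emph{legal} if $c_1c_2\cdots$ is a prefix of a computation path, followed by $\$_0$ if the path accepts, and if each successor of a universal configuration is the one named by Adam's bit in the stage in which it begins. Legal plays have length at most some $\ell$. If the machine accepts, Eve has a strategy that keeps the play legal until she plays $\$_0$. Otherwise, Adam has a strategy against which no legal play contains $\$_0$.

A nondeterministic \emph{detector} with polynomial memory can find the first illegal stage while reading the play once. It counts positions modulo $2^d$, and it stores the state and the scanned symbol of the previous configuration and the recorded choice of successor. It guesses a cell, stores its index and neighborhood, and checks that cell in the next configuration. It checks directly the initial configuration, the agreement with Adam's bits, and what follows a halting configuration. By the Cook--Levin construction, we can compute in polynomial time formulas $\theta_c(y,\alpha,y')$ in conjunctive normal form that describe one stage of the detector. Here $y,y'\in\{0,1\}^m$ hold the memory and the auxiliary variables, and their last bit is an \emph{alarm}. A \emph{detector run} on a play is a sequence $y_1,\dots,y_k$ that satisfies all formulas $\theta_{c_i}(y_{i-1},\alpha_i,y_i)$, where $y_0=0^m$. On a legal play, no run ends with the alarm set. On a play whose last stage is its first illegal one, some run does.

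\emph{The plant.} The projection keeps the observable events $a_0,a_1,\#$ and the unobservable events $g_1,g_2$ and $b_{i,0},b_{i,1}$ for $1\le i\le m$. It erases the observable \emph{letters} $\Delta\cup\{\$_0,\$_1,\$_2\}$ and the unobservable \emph{guesses} described below. The plant executes some $g_r$, remembers $r$, and then runs through stages of the form
\[
 a_{\alpha_k}\; b_{1,y_k(1)}\cdots b_{m,y_k(m)}\;\#\;c_k\;\#,
\]
where $\alpha_k$ and $y_k$ are arbitrary. Once some $\$_i$ has occurred, the only available letter is $\$_0$. Before that, the available letters in stage $k$ are
\begin{itemize}
\item $\$_r$, always;
\item $c_k\in\Delta\cup\{\$_0\}$, if the alarm of $y_k$ is not set, or if the plant has \emph{exposed} a false clause of $\theta_{c_i}(y_{i-1},\alpha_i,y_i)$ for some $i\le k$.
\end{itemize}
To expose a clause of stage $i$, the plant executes a guess just before stage $i-1$, or just before stage $1$ if $i=1$. The guess names a letter $c$, a clause of $\theta_c$, and whether $i=1$. The plant then checks that the literals are false as their bits pass, and that $c_i=c$. If a check fails, it drops the guess. Guessing is optional, and at most one guess is pending at a time. This describes a DFA of polynomial size, and we mark all its states. In \emph{version I}, all events are uncontrollable. In \emph{version II}, exactly the events $g_r$ and $b_{i,j}$ are controllable.

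Some letter is available whenever one is due, and every kept event allowed by $\hat G$ can occur at once, except that the second $\#$ waits for the letter. Hence the observer property holds, and LOC holds with empty fillers.

Given $\alpha_1,\dots,\alpha_k$, say that a choice of $r,y_1,\dots,y_k$ \emph{admits} the letters $c_1,\dots,c_k$ if the plant can execute these stages with suitable guesses. We use two facts.
\begin{description}
\item[(P1)] The letters of a legal play are admitted by every choice.
\item[(P2)] If the first $k-1$ stages are legal and contain no $\$_0$, and every choice admits $c_1,\dots,c_k$, then the first $k$ stages are legal.
\end{description}
For (P1), the plant exposes the earliest false clause, if there is one. Before that stage, the $y_i$ form a detector run, and so no alarm is set. For (P2), $\$_1$ is not admitted with $r=2$, and $\$_2$ is not admitted with $r=1$. Any other illegal $c_k$ is not admitted by a detector run that ends with the alarm set.

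Two plant strings with the same image and observation differ only in their guesses. Therefore, after any sequence of rounds, the set $X$ of a history is either empty or consists of all states reached by the strings with that image and observation. Call a sequence of rounds from $E_0$ a \emph{record} if its estimate is nonempty and does not leak. As the plant refuses only letters, records can be extended as follows.
\begin{description}
\item[(P3)] Let a record have the estimate $E$, and let a round $(\sigma,\beta,w)$ lead from a position $(E,X)$ to a position. If $w$ contains no letter, the round extends the record to a record. Otherwise, $w$ is $c$, $\#c$, or $c\#$ for a letter $c$. Replace $c$ by any letter that, after the previous letters, is admitted by all histories of the extended sequence. The resulting round also leads from $(E,X)$ to a position, and it extends the record to a record.
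\end{description}

\emph{If the machine rejects, then $E_0$ is lost in both versions.} Suppose not. We extend the empty record indefinitely, keeping its estimate $E$ outside $\U$. If an observable kept event $\tau$ can follow some history, the failure of (U1) provides a round $(\eps,\tau,w)$ that avoids $\U$.

Next, let an unobservable kept event $\beta$ be able to follow a history with the pair $(p,X)$. Let $\sigma=\eps$ in version I, and $\sigma=\beta$ in version II. The move $(\sigma,\beta)$ at $(E,X)$ has only the outcomes of the rounds $(\sigma,\beta,\eps)$ and $(\sigma,\eps,\eps)$. In version I, they have the same estimate. In version II, the second outcome is $(E,X)$ itself. Every state of $X$ can execute $\beta$. Hence, if $E\cdot(\sigma,\beta,\eps)$ were lost, then $\{(E,X)\}$ would force $\U$, and $E$ would be lost. Thus this round also avoids $\U$, and it retains all previous histories.

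Apply these extensions to $g_1,g_2$, and then, stage by stage, to
\[
 a_\alpha,\ b_{1,0},\ b_{1,1},\ \dots,\ b_{m,0},\ b_{m,1},\ \#,\ \#,
\]
where $\alpha$ is Adam's response to the play observed so far. After $k$ stages, every choice of $r,y_1,\dots,y_k$ occurs as a history, and none is refuted. By (P2) and Adam's strategy, the observed play is legal and contains no $\$_0$. This is impossible for $k>\ell$.

\emph{If the machine accepts, then $E_0$ is not lost in either version.} Call a record \emph{guarded} in the following cases, and let the first applicable case define its \emph{rank}:
\begin{itemize}
\item its observation contains some $\$_i$ (rank $0$);
\item all its histories begin with the same $g_r$ (rank $1$);
\item its $k$ letters follow Eve's winning strategy (rank $1+\ell-k\ge2$).
\end{itemize}
The \emph{good letter} is $\$_0$, $\$_r$, or the next letter of Eve's strategy, respectively. All histories admit it, in the last case by (P1). By (P3), a round as there keeps a record guarded if it contains no letter or the good letter, and at rank $0$ there are no other such rounds. The rank never increases along guarded extensions, and the good letter decreases a positive rank.

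We show by induction on $j$ that no guarded record has its estimate in $\U_j$. For $j=0$, this holds by definition. For (U1), consider an observable kept event $\tau$. If $\tau$ can follow no history, the next estimate is empty. Otherwise, the round $(\eps,\tau,w)$ gives a guarded record, where $w$ is $\tau$, preceded by the good letter if a letter is due. In both cases, (U1) fails.

For (U2), suppose that the estimate of a guarded record occurs in $\Pi_j$, and choose such a record of the least rank. Follow a sequence of steps to $\U_j$ as in Definition~\ref{def:lost}. By the induction hypothesis, there is a first step whose result is not a guarded record. It contains a letter and starts at a positive rank. Replacing that letter by the good one gives another outcome of the same safe move, and a guarded record of smaller rank. Its estimate is not in $\U_j$, and so this outcome is in $\Pi_j$. This contradicts the choice of the rank. The empty record is guarded, and hence $E_0$ is not lost.

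\emph{If the machine accepts, then no reachable position of version II has a lost estimate.} Let rounds with the abstract events $\beta_1,\dots,\beta_k$ lead to the position. In version II, $T_s=\emptyset$, and no unobservable event occurs twice in a row in $\hat G$. Thus every history arises from $\beta_1\cdots\beta_k$ by omitting unobservable events. The number of unobservable events before each observable event of $\hat G$ is fixed, and so all histories agree with $\beta_1\cdots\beta_k$ up to its last observable event. In particular, after a round with a letter, the only history is the actual one, which admits the letter. By (P3) and induction, the sequence is a record. It is guarded, because it has no letters before the first $a_\alpha$, and afterward all its histories begin with the same $g_r$. Hence its estimate is not lost.

By Theorem~\ref{thm:char}, acceptance is equivalent to completeness in version I, and to maximal permissiveness in version II.
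\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:complete}
For nonblocking NFA plants, masks, and supervisors with a timer, completeness and maximal permissiveness in every environment are \EEXP-complete. Both are hard already for DFAs and correct projections satisfying LOC. Completeness is \EEXP-complete also if $\Sc\subseteq\So$.\qed
\end{theorem}

By the time hierarchy theorem, $\PSPACE\subseteq\EXP\subsetneq\EEXP$. Thus, with no complexity assumption, neither property is equivalent to a condition verifiable in polynomial space.

\section{The Local Conditions for Normal Supervisors}\label{sec:local}
The lower bound for maximal permissiveness uses unobservable controllable events. Without them, local conditions suffice. Let $L=L(G)$, and let $N$ be the morphism that maps an event $e$ to the pair $(P(e),M(e))$, or to $\eps$ if both components are empty. Thus $N(s)$ records the observation of $s$, its image, and how the two are interleaved.

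\begin{theorem}\label{thm:local}
Let $G$ be a nonblocking plant with $\Sc\subseteq\So$. A mask $M$ is maximally permissive in every environment if and only if both of the following conditions hold:
\begin{description}
\item[(L1)] for all $s\in L$ and $e\in\Sigma$, if $P(se)\in P(L)$ and $M(se)\in M(L)$, then $N(se)\in N(L)$;
\item[(L2)] for all $s\in L$ and all observable uncontrollable $\tau\in T$ with $M(s)\tau\in M(L)$, there is $s'y\in L$ such that $N(s')=N(s)$, $M(y)=\tau$, and all events of $y$ are uncontrollable.
\end{description}
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of estimates of reachable positions. Since $\Sc\subseteq\So$, the sets $A(\beta)$ partition $T\cup\{\eps\}$. Replacing the abstract events of a sequence of rounds by those of any of its histories therefore does not change the estimate. Hence every position with its estimate in $\mathcal S$ is reachable, and steps never leave $\mathcal S$. We claim that $\mathcal S\cap\U=\emptyset$ if and only if
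\begin{enumerate}
\item[(i)] no estimate of $\mathcal S$ leaks; and
\item[(ii)] whenever $(p,X)\in E\in\mathcal S$ and $p\cdot\tau$ is defined for an observable uncontrollable $\tau$, we have $X[\eps,\tau,w]\neq\emptyset$ for some $w$.
\end{enumerate}
Necessity follows from the definition of $\U_0$ and from (U1). Conversely, (i) says that $\mathcal S\cap\U_0=\emptyset$. Let $\mathcal S\cap\U_j=\emptyset$. Then (U2) adds no member of $\mathcal S$, because steps stay in $\mathcal S$. Neither does (U1), because by (ii), some $E\cdot(\eps,\tau,w)$ is empty or in $\mathcal S$. This proves the claim. By Theorem~\ref{thm:char}, it remains to compare (i) and (ii) with (L1) and (L2).

Membership in $R_\sigma$ now depends only on the observation. Let rounds $(\sigma_i,\beta_i,w_i)$ lead to a reachable position; by adding an idle round, we may assume that there is at least one. The set $X$ of a history $v_1,\dots,v_k$ is then $\delta(I,J)$, where
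\[
 J=\{u_1\cdots u_k : M(u_i)=v_i\text{ and }P(u_i)=w_i\text{ for all }i\}.
\]
With every string, $J$ contains all strings with the same $N$-image.

Assume (L1). By induction on the length, every $u\in\Sigma^*$ with $P(u)\in P(L)$ and $M(u)\in M(L)$ satisfies $N(u)\in N(L)$. The set $J$ of a history is nonempty. Indeed, if $\beta_i$ is observable, then $v_i=\beta_i$, and a string that witnesses the round serves as $u_i$. Otherwise, $w_i$ consists of erased events, and we take for $u_i$ an unobservable preimage of $v_i$ followed by $w_i$. Every $u\in J$ has $P(u)\in P(L)$ and $M(u)\in M(L)$. Hence $J$ meets $L$, and (i) holds.

Assume (i), and let $s$ and $e$ be as in (L1). Choose $z\in L$ with $P(z)=P(se)$. Take the rounds~\eqref{eq:round} of the events of $z$, and insert $|se|$ idle rounds at the beginning and after each of them. These rounds lead to a reachable position. They have a history that assigns each observable event of $se$ to the round of the corresponding event of $z$, assigns each unobservable kept event of $se$ to its own idle round, in the order of $se$, and uses $\eps$ elsewhere. All strings of its set $J$ have the image $N(se)$, and by (i), one of them is in $L$. Thus (L1) holds.

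Finally, assume (i). For a pair $(p,X)$ as in (ii), choose $s\in J\cap L$. If (L2) holds, it gives $s'\in J$ and $y$, and (ii) holds with $w=P(y)$. Conversely, the rounds~\eqref{eq:round} of the events of $s\in L$ lead to a position with $X=\delta(I,N^{-1}(N(s)))$. Condition (ii) for this set is (L2) for $s$.
\end{proof}

Together with Proposition~\ref{prop:correct}, this shows that, for normal supervisors, synthesis on the abstraction is correct and maximally permissive in every environment exactly when the observer property, (L1), and (L2) hold.

These conditions contain the known ones. Under complete observation, (L1) is trivial, and for projections with the observer property, (L2) is local control consistency~\cite{SB11}. For masks that erase nothing, (L1) is ROC, by~\cite[Thm.~7]{ROC}. For projections, (L1) says that the projection of $L$ to $\So\cup T$ equals $P(L)\parallel M(L)$, which is akin to separability in information-flow security~\cite{McLean94}. It implies MOC, which asks for only one interleaving of each compatible pair in $P(L)\times M(L)$~\cite[Prop.~2]{MKMJ}. It is strictly stronger, as $L=\{\eps,b,c,bc\}$ shows for $b$ kept and unobservable and $c$ erased and observable. An environment can detect the interleaving, and fixing the interleaving makes the condition decidable.

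\begin{theorem}\label{thm:pspace}
For nonblocking plants with $\Sc\subseteq\So$, maximal permissiveness in every environment is \PSPACE-complete, and it is hard already for DFAs and projections. It is decidable in polynomial time for DFAs if the mask neither erases nor merges unobservable events.
\end{theorem}
\begin{proof}
Whether $s$ violates (L1) or (L2) is determined, in polynomial time, by $\delta(I,s)$ and the three sets $\delta(I,O^{-1}(O(s)))$ for $O\in\{P,M,N\}$. These sets can be updated event by event. Guessing $s$ thus takes polynomial space, and Savitch's theorem gives the upper bound.

If no unobservable event is erased or merged, then $N$ is injective. The conclusion of (L1) becomes $se\in L$, and $s'=s$ in (L2). For a DFA, both conclusions depend only on the state reached by $s$. A violation is then found by reachability in a product of three copies of $G$, which read $s$, a string with the same observation, and a string with the same image.

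For hardness, we use the \PSPACE-completeness of universality for NFAs with all states marked~\cite{KRS09}. Given such an NFA $C$ over $\Delta$, which we may assume to have an initial state, let
\[
 L=\overline{a\,\Delta^*}\ \cup\ \overline{b\,a\,L(C)}.
\]
All events are uncontrollable, only $b$ is unobservable, and the projection keeps $a$ and $b$. Condition (L2) holds because $a,ba\in L$. Condition (L1) can fail only for $s=bax$ and $e\in\Delta$, and it holds for all of these if and only if $L(C)=\Delta^*$. To obtain a DFA, let erased silent events select the initial state and the transitions of $C$. This does not change $N(L)$, and the same argument applies.
\end{proof}

\section{Conclusion}\label{sec:concl}
For nonblocking finite plants and supervisors with a timer, it is decidable whether a mask loses a solution, or a permitted string, in some environment. One finite environment detects both losses, and both problems are \EEXP-complete. If all controllable events are observable, maximal permissiveness has an exact local characterization and is \PSPACE-complete, while completeness remains \EEXP-complete. We have not treated blocking plants, the corresponding questions for a plant with specifications but no other components, or completeness for supervisors that control unobservable events without a timer.

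\end{document}
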